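\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\A}{\mathsf A}
\newcommand{\B}{\mathsf B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}

\title{Byzantine-Resilient Decentralized Bandits by Random Abstention:\\ An Optimal Black-Box Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Byzantine-resilient decentralized bandits, each agent may have up to $f$ neighbors that lie, and it protects itself by filtering what it hears. Existing filters for this model are tied to one bandit algorithm, and their gain is limited by the degree. We give a randomized local filter that wraps \emph{any} single-agent algorithm with logarithmic regret, including algorithms for linear and contextual bandits and episodic reinforcement learning. Agents are anonymous, do not know the graph, and send at most one arm index per round. If the optimal arm is unique, agent $i$ runs its own algorithm for only $T^{1/s_i+o(1)}$ of the $T$ rounds, with high probability. Here $s_i$ is the least size of a set of normal agents that contains $i$ and whose members each have at most $f$ normal neighbors outside it. Wrapping an asymptotically optimal algorithm minimizes the largest individual regret, leading constant included, on every directed graph. The comparison is with all consistent algorithms that are not given the graph. The result extends to time-varying random graphs. The speedup is linear in the number $N$ of agents on sufficiently good bounded-degree expanders, and the regret is $O(\log\log T)$ on the infinite cubic grid with $f=1$. At finite horizons the filter attains regret $O(\log T/s_i+\log N)$, and both terms are necessary. Deterministic anonymous algorithms cannot pass the degree limit.
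\end{abstract}

\section{Introduction}

In a stochastic bandit problem, a learner repeatedly selects an arm and is judged by its regret against the best arm over $T$ rounds. For a single learner, the best possible regret is $c^*\log T$ to first order. The constant $c^*$ is known for classical multi-armed bandits (MAB) \cite{lai,burnetas,honda} and for many structured problems \cite{graves,endopt,hao,dong}. When $N$ reliable agents face the same problem, they can divide this cost among themselves \cite{martinez}.

Zhu, Koppel, Velasquez and Liu \cite{zhu} asked how much of this benefit survives when each agent has up to $f$ Byzantine neighbors and no global knowledge of the network. Their agents apply a trimmed mean to their neighbors' sample means. This improves the UCB1 bound on the total regret by a constant factor when everyone has at least $3f+1$ neighbors. They show that relaying estimates by trimmed consensus creates a lasting bias. They also state a lower bound under which an agent with $d\ge 2f$ neighbors gains at most a factor of order $d-2f+1$. Hu, Wang and Chen \cite{hu} later obtained a gain proportional to the degree, with $\log^2T$ in place of $\log T$. They too use only one hop against Byzantine agents.

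Local filters are attractive because they need no identifiers, routing or map of the network. So far, however, each has been designed around one estimator, whose error after filtering must be computed in order to set the confidence bounds. This is hard to do over many hops of an unknown graph. The authors of \cite{zhu} leave open whether filtering can be combined with other bandit algorithms or with contextual information. This leads to the following question:
\begin{center}
\begin{minipage}{0.92\linewidth}\centering
\emph{Can one local filter make any bandit algorithm resilient, and deliver all the speedup that the network allows?}
\end{minipage}
\end{center}

We show that it can, for logarithmic individual regret. Our contributions are to:
\begin{itemize}[leftmargin=.2in]
\item design a filter in which agents withhold their recommendations at random, which lets them test the combined strength of the evidence in the network without computing it;
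\item prove a finite-time reduction that replaces the horizon $T$ of any logarithmic-regret algorithm by roughly $T^{1/s_i}$, where $s_i$ can be of order $N$ at constant degree (Theorem~\ref{thm:upper});
\item establish that the filter attains the optimal coefficient $c^*/\min_i s_i$ for the largest individual regret, in every problem that has an optimal single-agent algorithm, on fixed and on random graphs (Theorems~\ref{thm:lower}, \ref{thm:opt} and~\ref{thm:random});
\item show that its additive $\log N$ term is unavoidable (Theorem~\ref{thm:finite}), and that randomization is necessary for anonymous agents (Proposition~\ref{prop:det}).
\end{itemize}

Earlier work, including the sources of the ideas we use, is discussed in Appendix~\ref{app:related}.

\section{Multi-agent Bandit Problems}\label{sec:problem}

We use the network model of \cite{zhu}. The $N$ agents are the vertices of a directed graph $\mathbb G$. Agent $j$ is a \emph{neighbor} of $i$ if there is an arc from $j$ to $i$, and $\cN_i$ is the set of neighbors of $i$. The agents are divided into normal agents $\cH$ and Byzantine agents $\cF$. Every agent has at most $f$ neighbors in $\cF$, and $f$ is known. Graphs are finite, except that Theorem~\ref{thm:upper} allows countably many agents, each with finitely many neighbors.

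In each round $t=1,2,\dots$, a normal agent pulls an arm, may broadcast one message along its outgoing arcs, and receives the messages sent to it. Agents are not given the graph and learn of a neighbor only by hearing from it. The Byzantine agents collude. They know the environment and the whole history, including all coins tossed so far. On each outgoing arc they may send any message, or none. We call their strategy an \emph{attack}.

There is a finite set $\mathcal M$ of arms. An \emph{environment} $\nu$ assigns to each arm $k$ a mean reward $\mu_k$ and a distribution $\nu_k$. Every pull of $k$ returns an independent observation from $\nu_k$. A \emph{problem} is a class $\cP$ of environments. Let $\Delta_k=\max_l\mu_l-\mu_k$ and $\Delta_{\max}=\max_k\Delta_k$. If agent $i$ pulls $a_i(t)$ in round $t$, its regret is
\[
R_i(T)=\E\sum_{t=1}^T\Delta_{a_i(t)}.
\]

For a possibly randomized single-agent algorithm $\A$, let $L(n)$ be the sum of the gaps of its first $\lfloor n\rfloor$ pulls, and let $R^\A(n)=\E L(n)$. We call $\A$ \emph{consistent} if $R^\A(n)=o(n^a)$ for all $a>0$ in every environment of $\cP$. The single-agent constant of $\nu$ is
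\[
c^*(\nu)=\inf_{\A\text{ consistent}}\ \liminf_{n\to\infty}\frac{R^\A(n)}{\log n},
\]
with the regret evaluated in $\nu$. A network algorithm is \emph{consistent} if $R_i(T)=o(T^a)$ for all $a>0$ and $i\in\cH$, in every environment of $\cP$, on every finite graph, for every admissible $\cF$ and every attack.

We write $\lg$ for $\log_2$. For $C\ge1$, we call $\A$ \emph{$C$-logarithmic} on $\nu$ if, for all $n\ge2$, its expected number of suboptimal pulls in $n$ steps is at most $C\lg n$. Such a $C$ exists exactly when $R^\A(n)=O(\log n)$. We call $\A$ \emph{optimal} if $R^\A(n)=O(\log n)$ in every $\nu\in\cP$, and $R^\A(n)/\log n\to c^*(\nu)$ whenever $\nu$ has a unique optimal arm.

The graph enters through one notion. A finite nonempty set $S\subseteq\cH$ is \emph{closed} if each of its members has at most $f$ normal neighbors outside $S$. The members of a closed set cannot rule out that all the other normal agents are Byzantine. Define
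\[
s_i=\min\{|S|: S\text{ closed},\ i\in S\},\qquad s=\min_{i\in\cH}s_i,
\]
with $\min\emptyset=\infty$. On a finite graph $\cH$ is closed, so $s_i\le N$.

\begin{example}[Classical Bandits]
The observation is a reward in $[0,1]$, as in \cite{zhu}. UCB1 \cite{auer} has logarithmic regret. Optimal algorithms are given in \cite{lai} for Bernoulli rewards and in \cite{honda} for general bounded rewards.
\end{example}

\begin{example}[Contextual Bandits]
Contexts are drawn independently from a finite set. An arm is a map from contexts to actions, and the observation consists of the context and the reward. For linear rewards, asymptotically optimal algorithms are given in \cite{endopt,hao}.
\end{example}

\begin{example}[Reinforcement Learning]
An arm is a deterministic policy in a finite episodic Markov decision process, and the observation is a trajectory. Asymptotically optimal algorithms are given in \cite{dong} under the regularity conditions stated there.
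\end{example}

\section{Byzantine-Resilient Abstention Filter}\label{sec:algorithm}

Each normal agent $i$ keeps a private copy of a base algorithm $\A$, which it can pause and resume. To \emph{advance} the copy means to pull the arm it requests and give it the observation. The copy receives no other data. For each power of two $n$, the \emph{vote} $V_i(n)$ is the arm that the copy pulled at a uniformly random one of its first $n$ steps. It is drawn once and stored. If $\A$ is $C$-logarithmic, then
\begin{equation}\label{eq:vote}
\P\big(V_i(n)\text{ is suboptimal}\big)\le\frac{C\lg n}{n}.
\end{equation}
To commit to an arm for $T$ rounds, an agent needs an error probability of about $1/T$. Two mechanisms produce this from much weaker votes.

{\bf (i) Threshold Relay.} An agent that holds no arm adopts one when $f+1$ neighbors send it. Byzantine agents therefore cannot introduce an arm. They can, however, help a single mistaken normal agent spread its vote everywhere. So receiving an arm says little about how many normal agents support it.

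{\bf (ii) Random Abstention.} We repeat the relay about $\sqrt T$ times. Each time, every agent withholds its own vote with probability $2^{-u}$. An arm is accepted only if it arrives every time. Suppose that each vote is wrong with probability somewhat below $4^{-u}$. If $z$ votes are wrong, all of them are withheld together with probability $2^{-uz}$. A wrong arm can thus survive every repetition only if $2^{uz}\gtrsim\sqrt T$, and that many wrong votes have probability $4^{-uz}\lesssim1/T$. If all votes are right, the relay fails to reach $i$ only when a whole closed set containing $i$ abstains. This stops happening once $2^{us_i}\gtrsim\sqrt T$, that is, once $4^u\gtrsim T^{1/s_i}$. The agent raises $u$ until it accepts an arm, and never needs to know $z$ or $s_i$.

We now give the algorithm. Besides $f$ and $\A$, its only parameter is a nondecreasing sequence of nonnegative integers $b_1,b_2,\dots$, called the \emph{slack}.

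\textbf{Initialization:} Epoch $r\ge0$ consists of the rounds $2^r\le t<2^{r+1}$. Every agent begins each epoch \emph{uncertified}. For $r,u\ge1$ let
\[
n_{r,u}=2^{b_r}4^u,\qquad K_r=\lceil r^22^{r/2}\rceil.
\]
Stage $u$ of epoch $r$ consists of $n_{r,u}$ exploration rounds followed by $K_r$ \emph{trials} of $r^2$ rounds each. Stages $u=1,2,\dots$ run consecutively from the start of the epoch. Only those that fit entirely in the epoch are run, and epoch $0$ has none. Their number $U_r$ is at most $r/2$.

\textbf{Exploring:} During the exploration rounds of stage $u$, an uncertified agent advances its copy until the copy has made at least $n_{r,u}$ steps since round $1$.

\textbf{Transmitting:} During a trial, each agent \emph{holds} one arm or nothing. In every round of the trial, it broadcasts the arm it holds, if any.

\textbf{Filtering:}

Step A [Random Abstention]: At the start of each trial of stage $u$, an uncertified agent $i$ tosses a fresh coin. With probability $2^{-u}$ it abstains and holds nothing. Otherwise it holds $V_i(n_{r,u})$. A certified agent holds the arm it certified.

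Step B [Threshold Relay]: If an agent holds nothing and receives the same arm from at least $f+1$ neighbors in one round, it holds that arm for the rest of the trial. If several arms qualify, it takes the smallest.

\textbf{Updating:} If an uncertified agent ends all $K_r$ trials of a stage holding one and the same arm, it \emph{certifies} that arm for the rest of the epoch.

\textbf{Decision Making:} An agent that certified an arm in epoch $r-1$ pulls that arm throughout epoch $r$, except when the exploring step requires it to advance its copy. Every other agent advances its copy in each round of epoch $r$.

\begin{remark}[Communication Cost]
By time $T$, an agent has broadcast $O(\sqrt T\log^5T)$ arm indices. It needs no identifiers and need not tell its neighbors apart. Apart from $\A$, it keeps $O(\log T)$ arm indices and a constant number of counters between rounds, since the votes can be drawn by reservoir sampling.
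\end{remark}

\begin{remark}[On the insufficiency of deterministic filters]
The coins are essential. For deterministic anonymous algorithms, the degree limit $d-2f+1$ of \cite{zhu} holds on some instances however much information is relayed. See Appendix~\ref{app:counter}.
\end{remark}

\section{Optimal Regret in Presence of Byzantine Agents}\label{sec:results}

We first state a lower bound. It applies to algorithms that have identifiers, know $N$, and use unlimited memory and message length.

\begin{theorem}[Lower Bound]\label{thm:lower}
Consider any consistent network algorithm, any finite graph, any admissible $\cF$ and any $\nu\in\cP$. If the Byzantine agents stay silent, then every closed set $S$ satisfies
\[
\liminf_{T\to\infty}\frac{\sum_{i\in S}R_i(T)}{\log T}\ge c^*(\nu).
\]
In particular, $\liminf_{T\to\infty}\max_{i\in\cH}R_i(T)/\log T\ge c^*(\nu)/s$.
\end{theorem}

For the upper bound, say that $j$ is \emph{within distance $d$} of $i$ if there is a directed path of length at most $d$ from $j$ to $i$. Let $N_i(r)\le N$ be the number of normal agents within distance $r^3$ of $i$, including $i$ itself. For $T\ge4$ put $\rho=\lfloor\lg T\rfloor$ and
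\[
\varepsilon(T)=\sup\big\{\E[L(T)\mathbf 1_E]:\ \P(E)\le3\rho^{-3}\big\}.
\]
This is the most regret that $\A$ can incur on a rare event. It is $O(1)$ for UCB1 (Lemma~\ref{lem:ucb}) and $o(\log T)$ for every optimal algorithm when the optimal arm is unique (Lemma~\ref{lem:tail}).

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\A$ be $C$-logarithmic on $\nu$, and let $i\in\cH$. Suppose that $r_0\ge1$ is an integer such that
\begin{equation}\label{eq:slack}
2^{b_r}\ge CrN_i(r)\qquad\text{for all }r\ge r_0,
\end{equation}
and put $\Gamma=(2^{r_0+1}+4)\Delta_{\max}$. Then for every attack and every $T\ge4$,
\begin{equation}\label{eq:noharm}
R_i(T)\le R^\A(T)+\Gamma.
\end{equation}
If the optimal arm is unique, then also
\begin{equation}\label{eq:main}
R_i(T)\le R^\A\Big(2^{b_\rho+10}\,N_i(\rho)^2\,\rho^{12}\,T^{1/s_i}\Big)+\varepsilon(T)+\Gamma.
\end{equation}
\end{theorem}

By \eqref{eq:noharm}, cooperation never costs more than a constant over the actual regret of acting alone. The proof also applies when agents have different distributions with common means, as in \cite{zhu}, provided $\A$ is $C$-logarithmic for each of them.

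The slack can be chosen according to what is known. If upper bounds $C$ and $N$ are available, then $b_r=\lceil\lg(CNr)\rceil$ gives $r_0=1$. With UCB1 as the base algorithm, \eqref{eq:main} and Lemma~\ref{lem:ucb} then yield
\begin{equation}\label{eq:ucb}
R_i(T)\le\sum_{k:\Delta_k>0}\frac8{\Delta_k}\left(\frac{\log T}{s_i}+O\big(\log(CN\log T)\big)\right),
\end{equation}
with an absolute implied constant. If nothing is known, then $b_r=\lceil\eta r\rceil$ with any $\eta>0$ adds $\eta$ to the exponent $1/s_i$ and gives $2^{r_0}=O_\eta((CN)^{2/\eta})$. A more slowly growing slack gives the exact constant.

\begin{theorem}[Optimal Individual Regret]\label{thm:opt}
Let $\A$ be optimal for $\cP$, and let $b_r=\lceil\sqrt r\rceil$. The resulting network algorithm is consistent. For every finite graph, every admissible $\cF$, and every $\nu\in\cP$ with a unique optimal arm,
\[
\limsup_{T\to\infty}\ \sup_{\rm attacks}\frac{R_i(T)}{\log T}\le\frac{c^*(\nu)}{s_i}\qquad\text{for all }i\in\cH.
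\]
Consequently,
\[
\lim_{T\to\infty}\ \sup_{\rm attacks}\ \max_{i\in\cH}\frac{R_i(T)}{\log T}=\frac{c^*(\nu)}{s},
\]
and no consistent algorithm attains a smaller value.
\end{theorem}

The next theorem shows that the $\log N$ term in \eqref{eq:ucb} cannot be removed in general, even by algorithms that know the graph. Consider two environments with two Bernoulli arms. The means are $(\frac12,\frac14)$ in $\nu^0$ and $(\frac12,\frac34)$ in $\nu^1$.

\begin{theorem}[Finite-time Optimality]\label{thm:finite}
Let $\mathbb G$ be the complete graph on $N=2f+s$ agents, where $1\le s\le N^{1/4}$ and $N$ exceeds an absolute constant. Let $T\ge N^2$. Then, with absolute implied constants,
\[
\inf_{\rm algorithms}\ \sup\ R_i(T)=\Theta\Big(\frac{\log T}{s}+\log N\Big).
\]
The supremum is over $\nu\in\{\nu^0,\nu^1\}$, sets $\cF$ with $|\cF|\le f$, attacks, and $i\in\cH$. The infimum includes algorithms that are given $\mathbb G$ and $T$. The abstention filter with UCB1 attains this order.
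\end{theorem}

We compare these results with the literature in Appendix~\ref{app:comparison} and prove them in Appendix~\ref{app:analysis}.

{\bf Sketch of Proofs:} For Theorem~\ref{thm:lower}, one learner simulates the network and spends real pulls only on the members of $S$. Resilience forces this learner to be consistent. Theorem~\ref{thm:upper} rests on two lemmas. The first says that, except with probability about $2^{-r}$, every stage of epoch $r$ contains a trial in which all mistaken agents abstain. This event involves only the private runs and coins, so no attack affects it. The second extracts many abstaining agents from any trial that fails to reach $i$. Theorem~\ref{thm:opt} also needs control of $\varepsilon(T)$. An algorithm with substantial regret on rare events could be improved by restarting it, so an optimal algorithm has none. For Theorem~\ref{thm:finite}, agents that explore $o(\log N)$ times leave too much uncertainty to resolve a majority with margin $s$.

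\subsection{Time-varying Random Graphs}

Let the graphs $\mathbb G(t)$ be independent and identically distributed on a fixed set of $N$ agents, and independent of the observations and coins. Their law is unknown. We assume only that, almost surely, each agent has at most $f$ Byzantine neighbors \emph{in each round}. Over time, an agent may meet many more than $f$. Call a nonempty $S\subseteq\cH$ closed if it is almost surely closed in $\mathbb G(1)$, and define $s_i$ and $s$ accordingly. Consistency now refers to all such laws.

\begin{theorem}[Random Graphs]\label{thm:random}
Theorems~\ref{thm:lower} and~\ref{thm:opt} hold for time-varying random graphs, with no change to the algorithm.
\end{theorem}

The optimal coefficient therefore depends only on which graphs can occur, and not on their probabilities.

\section{Evaluation on Standard Networks}\label{sec:examples}

We evaluate the bounds in four cases, assuming a unique optimal arm.

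\textbf{Local degrees.} A member of a closed set has at most $2f$ neighbors outside it, so
\[
s_i\ge|\cN_i|-2f+1.
\]
An agent with $2f+1$ neighbors thus has at most half the single-agent coefficient, whatever the rest of the graph is. This threshold is sharp. If $i$ has $2f$ neighbors and $f$ of them are Byzantine, then $\{i\}$ is closed and Theorem~\ref{thm:lower} excludes any gain in the coefficient.

\textbf{Expanders.} Let $\mathbb G$ be undirected, with second smallest Laplacian eigenvalue $\lambda>2f$. At least $\lambda|S|(N-|S|)/N$ edges leave any set $S$, and at most $2f|S|$ leave a closed set. Hence $s\ge(1-2f/\lambda)N$, and Theorem~\ref{thm:opt} gives
\[
\limsup_{T\to\infty}\frac{R_i(T)}{\log T}\le\frac{c^*(\nu)}{(1-2f/\lambda)N}.
\]
For fixed $f$, there are families of constant degree with $\lambda\ge4f$. On them the speedup is at least $N/2$, even though a constant fraction of the agents may be Byzantine.

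\textbf{Grids.} Let $f=1$, and let $\mathbb G$ be $\mathbb Z^3$ or the torus $(\mathbb Z/\ell\mathbb Z)^3$ with $\ell\ge3$. The lexicographically largest point of a finite subset of $\mathbb Z^3$ has at least three neighbors outside it, so no such set is closed. A subset of the torus with fewer than $\ell$ points misses a value in each coordinate, and the same argument applies. Thus $s=\infty$ on $\mathbb Z^3$ and $s\ge\ell$ on the torus. Since $N_i(r)\le27r^9$, the slack $b_r=\lceil11\lg r\rceil$ satisfies \eqref{eq:slack} with $r_0=\lceil27C\rceil$. With UCB1, Theorem~\ref{thm:upper} gives
\[
R_i(T)=O\Big(\frac{\log T}{\ell}+\log\log T\Big)\ \text{ on the torus},\qquad R_i(T)=O(\log\log T)\ \text{ on }\mathbb Z^3.
\]
The implied constants depend only on the environment.

\textbf{Random links.} Let each arc be present independently in each round with probability $q>0$, as in the experiments of \cite{zhu}. Let $|\cF|\le f<|\cH|$. A set $S$ is closed exactly when $|\cH\setminus S|\le f$. The optimal speedup is therefore $|\cH|-f$ for every $q>0$.

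\section{Conclusion}

Random abstention lets an anonymous local filter convert an optimal single-agent algorithm into one that is optimal for the largest individual regret in a Byzantine network. The result has several limitations. The speedup requires a unique optimal arm, and with ties we prove only \eqref{eq:noharm}. The bounds are instance-dependent and do not address minimax regret. Theorem~\ref{thm:lower} assumes that the graph is not given to the agents. Finally, the polylogarithmic factors in the schedule are large, and we have neither tuned them nor tested the method experimentally.

\appendix

\section{Related Work}\label{app:related}

Cooperation without faults has been studied through consensus \cite{martinez} and through arm recommendations \cite{chawla}. Hillel et al.\ \cite{hillel} combine weak votes to identify the best arm. Howson, Filippi and Pike-Burke \cite{howson} give a black-box reduction for group regret that relies on a leader and has no Byzantine agents. Resilient bandits are studied in \cite{zhu,hu,vial,mitra}. Mallick and Chebolu \cite{mallick} determine exact error exponents for Byzantine hypothesis testing. They assume a known graph, digital signatures and a global bound on the faults, and their protocol floods all information.

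Several of our ingredients are known. The threshold relay is the rule of \cite{malkhi,koo}, often called certified propagation. Closed sets are the sets of the normal subgraph that are not $(f+1)$-reachable in the sense of \cite{leblanc}; their connection with bootstrap percolation is used in \cite{observers}. Recommending a random past pull appears in \cite{bubeck}. Randomized distributed decision \cite{fraigniaud} uses the probability that independent coins are unanimous to test how many nodes are marked. Our lower bounds draw on the simulation arguments of \cite{flm}, the symmetry argument of \cite{angluin}, and the logarithmic overhead of computing a majority from noisy bits \cite{feige}. What is new here, to our knowledge, is to match the abstention probability to the error probability of a vote. This turns repeated relays into a statistical test that finds the optimal sample size on an unknown graph.

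\section{Comparison With Existing Literature}\label{app:comparison}

The closest results are those of \cite{zhu,hu}, both for classical MAB. The bound of \cite{zhu} improves that of UCB1 by a bounded factor. On random graphs where its degree condition can fail, the improvement shown there is an additive constant. The leading term in \cite{hu} is $\sum_k\log^2(NT)/((1-2\alpha)v_i\Delta_k)$, where $v_i$ is a one-hop neighborhood size and $\alpha$ is the Byzantine fraction. That algorithm communicates in only logarithmically many rounds, far fewer than ours.

Theorem 1 of \cite{zhu} states a lower bound of order $\log T/\max\{|\cN_i|-2f+1,1\}$. Its argument counts the reports retained by that paper's filter. In \cite{hu} it is quoted as a bound for the problem itself, and closing the gap to it is posed as an open question. Section~\ref{sec:examples} shows that this rate is asymptotically attainable on every graph. It also shows that the rate is not a lower bound for general algorithms. On the torus it would limit the speedup to order $5$, whereas we obtain at least $\ell$.

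Vial, Shakkottai and Srikant \cite{vial} divide the arms among the agents and assume that the best arm is assigned to a normal agent. We make no such assumption. Mitra et al.\ \cite{mitra} prove bounds of order $\sqrt T$ for linear bandits with a trusted server. Neither result is directly comparable with ours.

\section{Counterexample}\label{app:counter}

Call an algorithm \emph{deterministic and anonymous} if all agents run the same deterministic program, whose only inputs are $f$, the agent's observations, and the multiset of messages received in each round. Let $\cP$ consist of all reward distributions on $[0,1]$. Let $\nu$ have two arms that pay exactly $\frac12$ and $\frac14$. Then $c^*(\nu)>0$ by the lower bound of \cite{burnetas}, because a distribution on $\{\frac14,1\}$ can have mean above $\frac12$ and positive mass at $\frac14$.

\begin{proposition}\label{prop:det}
Suppose that every normal agent has exactly $h$ normal neighbors and that the Byzantine agents are silent. In the environment $\nu$, every consistent, deterministic and anonymous algorithm satisfies
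\[
\liminf_{T\to\infty}\frac{R_i(T)}{\log T}\ge\frac{c^*(\nu)}{\max\{h-f+1,1\}}\qquad\text{for all }i\in\cH.
\]
\end{proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:det}]
By induction on $t$, all normal agents have the same history, and each receives $h$ copies of its own message. This history is the same as on the complete graph with $h+1$ agents, all normal. There, any $\max\{h-f+1,1\}$ agents form a closed set. Apply Theorem~\ref{thm:lower} to that set.
\end{proof}

For $h=d-f$ this is the degree limit of \cite{zhu}. On constant-degree expanders with $\cF=\emptyset$, randomization therefore improves the regret coefficient by a factor of order $N$.

\section{Analysis}\label{app:analysis}

For each normal agent, generate in advance an infinite run of its copy of $\A$, all its votes, and an abstention coin for every trial, whether or not they are used. This does not change the law of the execution, since a copy receives only fresh observations. These objects are independent across agents, and the abstention coins are independent of the runs and votes. An attack affects only which of them are used.

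Fix $i\in\cH$. Any $f+1$ neighbors of an agent include a normal one. Every trial therefore has the following property.
\begin{itemize}
\item[$(\star)$] If no normal agent within distance $d$ of $i$ holds a suboptimal arm after $m$ rounds, then none within distance $d-1$ holds one after $m+1$ rounds.
\end{itemize}

\begin{lemma}\label{lem:safe}
Under the hypotheses of Theorem~\ref{thm:upper}, let $r\ge r_0$. There is an event $Q_r$ with $\P(Q_r^c)\le\frac32r^{-3}2^{-r}$ on which the following holds for every attack. For $0\le u\le U_r$, no normal agent within distance $r^3-ur^2$ of $i$ certifies a suboptimal arm in the first $u$ stages of epoch $r$. In particular, $i$ certifies no suboptimal arm in epoch $r$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:safe}]
Let $Z_u$ be the set of normal agents $j$ within distance $r^3$ of $i$ whose vote $V_j(n_{r,u})$ is suboptimal. Let $Q_r$ be the event that every stage $u\le U_r$ has a trial in which the coins of all members of $Z_u$ say to abstain.

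Given the votes, stage $u$ has no such trial with probability
\[
\big(1-2^{-u|Z_u|}\big)^{K_r}\le\exp\big(-K_r2^{-u|Z_u|}\big)\le\frac{4^{u|Z_u|}}{K_r^2},
\]
where we used $e^{-x}\le x^{-2}$. Since $n_{r,u}\le2^r$, inequality \eqref{eq:vote} shows that each vote is suboptimal with probability at most $Cr2^{-b_r}4^{-u}$. Independence and \eqref{eq:slack} give
\[
\E\,4^{u|Z_u|}\le\big(1+Cr2^{-b_r}\big)^{N_i(r)}\le e.
\]
Hence $\P(Q_r^c)\le(r/2)\,e/(r^42^r)\le\frac32r^{-3}2^{-r}$.

On $Q_r$ we argue by induction on $u$. The case $u=0$ is trivial. Consider a trial of stage $u$ in which the coins of $Z_u$ all say to abstain. Within distance $r^3-(u-1)r^2$ of $i$, every certified normal agent starts this trial with an optimal arm, by the induction hypothesis. Every uncertified one starts with an optimal arm or nothing. By $(\star)$, no normal agent within distance $r^3-ur^2$ ends the trial with a suboptimal arm. None of them can therefore certify one in stage $u$.
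\end{proof}

\begin{lemma}\label{lem:live}
Let $k^*$ be the unique optimal arm. Suppose that, in a trial of $D$ rounds, every normal agent within distance $D$ of $i$ starts with $k^*$ or nothing. If fewer than $\min\{s_i,D+1\}$ of them start with nothing, then $i$ ends the trial holding $k^*$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:live}]
By $(\star)$, after $m$ rounds every normal agent within distance $D-m$ of $i$ holds $k^*$ or nothing. Let $O_m$ be the set of normal agents that hold nothing after $m$ rounds, so that $O_0\supseteq O_1\supseteq\cdots$. Suppose that $i\in O_D$. Put $W_0=\{i\}$ and, for $0\le m<D$,
\[
W_{m+1}=W_m\cup\bigcup_{v\in W_m}(\cN_v\cap O_{D-m-1}).
\]
By induction, $W_m\subseteq O_{D-m}\subseteq O_0$, and all members of $W_m$ are within distance $m$ of $i$.

Let $m<D$ and $v\in W_m$. A normal neighbor of $v$ outside $W_{m+1}$ is within distance $m+1$ of $i$ and is not in $O_{D-m-1}$. It therefore sends $k^*$ in round $D-m$. Since $v\in O_{D-m}$, there are at most $f$ such neighbors. If $W_{m+1}=W_m$ for some $m<D$, then $W_m$ is closed and $|W_m|\ge s_i$. Otherwise $|W_D|\ge D+1$. Both cases contradict the hypothesis.
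\end{proof}

\begin{lemma}\label{lem:tail}
Let $\A$ be consistent, and suppose that $R^\A(n)/\log n\to c^*(\nu)<\infty$ in $\nu$. If $\delta_n>0$ and $\delta_n\to0$, then in $\nu$,
\[
\sup_{E:\,\P(E)\le\delta_n}\E[L(n)\mathbf 1_E]=o(\log n).
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:tail}]
Suppose not. Then there are $\eta>0$, integers $n_j\to\infty$ and events $E_j$ with $\P(E_j)\le\delta_{n_j}$ and $\E[L(n_j)\mathbf 1_{E_j}]\ge2\eta\log n_j$. Passing to a subsequence, assume that $n_j\ge2^j$ and $n_1+\dots+n_{j-1}=o(\log n_j)$. Put $h_j=\delta_{n_j}^{-1/2}\log n_j$. For large $j$,
\begin{equation}\label{eq:excess}
\E\,(L(n_j)-h_j)_+\ge2\eta\log n_j-h_j\delta_{n_j}\ge\eta\log n_j.
\end{equation}

Define an algorithm $\B$ that works in consecutive blocks of lengths $n_1,n_2,\dots$. In block $j$, it starts a fresh copy of $\A$ and adds up the gaps that the pulled arms have in the fixed environment $\nu$. If this sum exceeds $h_j$, it starts a second fresh copy and follows it for the rest of the block.

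By time $n$, algorithm $\B$ has started $O(\log n)$ copies. In any environment, each contributes at most $R^\A(n)$ to its regret. Hence $\B$ is consistent. In $\nu$, the regret of block $j$ is at most
\[
\E\min\{L(n_j),h_j\}+\Delta_{\max}+\P(L(n_j)>h_j)\,R^\A(n_j).
\]
By \eqref{eq:excess}, the first term is at most $(c^*(\nu)-\eta+o(1))\log n_j$. The probability in the last term tends to zero by Markov's inequality. The earlier blocks cost $o(\log n_j)$. Thus $\liminf_nR^\B(n)/\log n\le c^*(\nu)-\eta$, contradicting the definition of $c^*(\nu)$.
\end{proof}

\begin{lemma}\label{lem:ucb}
For rewards in $[0,1]$ and $n\ge2$, UCB1 satisfies
\[
R^\A(n)\le\big(\E L(n)^2\big)^{1/2}\le\sum_{k:\Delta_k>0}\Big(\frac{8\log n}{\Delta_k}+5\Delta_k\Big).
\]
Consequently $\varepsilon(T)=O(\sum_{k:\Delta_k>0}1/\Delta_k)$, with an absolute implied constant.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:ucb}]
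We follow \cite{auer}. After $t$ pulls in total, UCB1 gives an arm with $m$ samples the bonus $\sqrt{2\log t/m}$. Fix a suboptimal arm $k$ and an optimal arm $k^*$. Let $B_t$ be the event that, for some $m\le t$, the average of the first $m$ samples of $k$ is at least $\mu_k+\sqrt{2\log t/m}$, or that of $k^*$ is at most $\mu_{k^*}-\sqrt{2\log t/m}$. Hoeffding's inequality gives $\P(B_t)\le2t^{-3}$.

Outside $B_t$, with $t<n$, arm $k$ is not pulled next if it already has at least $8\log n/\Delta_k^2$ samples. Its number of pulls is therefore at most $8\log n/\Delta_k^2+1+\sum_t\mathbf 1_{B_t}$. The last sum has $L^2$ norm at most $\sum_t\sqrt2\,t^{-3/2}<4$. Minkowski's inequality gives the first claim, and the Cauchy--Schwarz inequality gives the second.
\end{proof}

We can now prove the theorems.

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Form $\mathbb G'$ from $\mathbb G$ by deleting all arcs that touch $\cF$ and all arcs with both ends in $\cH\setminus S$. In $\mathbb G'$, declare $\cF'=\cH\setminus S$ Byzantine and everyone else normal. Members of $S$ have at most $f$ neighbors in $\cF'$ because $S$ is closed, and the other agents have none. So $\cF'$ is admissible.

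Consider the following attack. The agents of $\cF'$ run the algorithm on simulated observations from the fixed environment $\nu$. They use their collusion to deliver messages along the deleted arcs between them. When the true environment is $\nu$, the agents of $S$ then have the same joint law as in $\mathbb G$ with $\cF$ silent.

Let $\B$ be the single-agent algorithm that simulates $S\cup\cF'$ in this execution, making one real pull for each pull by a member of $S$. In any environment, its regret after $|S|T$ steps equals the total regret of $S$ in $\mathbb G'$ after $T$ rounds. The network algorithm is consistent and regret is nondecreasing, so $\B$ is consistent. In $\nu$ we have $R^\B(|S|T)=\sum_{i\in S}R_i(T)$, where the right side refers to $\mathbb G$. The definition of $c^*(\nu)$ gives the first claim. Taking $|S|=s$ gives the second.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
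Epochs $0,\dots,r_0$ contain fewer than $2^{r_0+1}$ rounds. For $r\ge r_0$, a pull in epoch $r+1$ that does not advance the copy uses the arm certified in epoch $r$. By Lemma~\ref{lem:safe}, the expected number of such pulls that are suboptimal is at most
\[
\sum_{r\ge r_0}2^{r+1}\cdot\tfrac32r^{-3}2^{-r}\le4.
\]
These two contributions total at most $\Gamma$. It remains to bound the regret of the steps that the copy takes in epochs $r_0+1,\dots,\rho$, up to time $T$. This is at most $L(T)$, where $L$ now refers to the private run of $i$. This proves \eqref{eq:noharm}.

Now let $k^*$ be the unique optimal arm. Write $b=b_\rho$ and $\tilde N=N_i(\rho)$, and put
\[
u^*=\Big\lceil\frac{\rho}{2s_i}+\lg(\tilde N\rho^6)+2\Big\rceil,\qquad
n^*=2^{b+4}4^{u^*}\le2^{b+10}\tilde N^2\rho^{12}T^{1/s_i}.
\]
Call epoch $r$ \emph{long} if $r_0\le r\le\rho$ and $2^r>n^*/4$.

\emph{Stage $u^*$ is run in every long epoch.} In a long epoch, $u^*<r/2$ and $2^{r/2}>8\rho^6$. Since $K_r\le2r^22^{r/2}$, the first $u^*$ stages take at most
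\[
2\cdot2^b4^{u^*}+\frac r2K_rr^2\le2^{r-1}+r^52^{r/2}\le2^r
\]
rounds.

\emph{Agent $i$ is likely to certify by stage $u^*$.} Fix a long epoch $r$ and let $\sigma=\min\{s_i,r\}$. Consider three bad events.
\begin{enumerate}[label=(\alph*)]
\item The event $Q_r$ fails. This has probability at most $\frac32 2^{-r}\le\rho^{-4}$.
\item Some normal agent $j$ within distance $r^2$ of $i$ has $V_j(n_{r,u^*})\ne k^*$. By \eqref{eq:vote} and \eqref{eq:slack}, this has probability at most $4^{-u^*}\le\rho^{-4}$.
\item In some trial of stage $u^*$, the coins of at least $\sigma$ normal agents within distance $r^2$ of $i$ say to abstain. Whether $\sigma=s_i$ or $\sigma=r$, we have $\sigma(\rho/(2s_i)+1)\ge r/2$. The probability is therefore at most
\[
K_r\big(\tilde N2^{-u^*}\big)^\sigma\le K_r\,2^{-\sigma(\rho/(2s_i)+1)}(2\rho^6)^{-\sigma}\le\frac{K_r2^{-r/2}}{2\rho^6}\le\rho^{-4}.
\]
\end{enumerate}
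Suppose that none of them occurs. Since $r^3-(u^*-1)r^2\ge r^2$, Lemma~\ref{lem:safe} shows that any normal agent within distance $r^2$ of $i$ that certified before stage $u^*$ certified $k^*$. Lemma~\ref{lem:live}, with $D=r^2$, then applies to every trial of stage $u^*$. Hence $i$ certifies in stage $u^*$ or earlier.

\emph{The copy stops by step $n^*$.} Let $E$ be the union of the bad events over all long epochs, so that $\P(E)\le3\rho^{-3}$. Suppose that $E$ does not occur, and let $r_0<r\le\rho$. If $2^{r+1}\le n^*$, the copy cannot pass step $n^*$ in epoch $r$, since it takes at most one step per round. Otherwise epochs $r-1$ and $r$ are both long. Then $i$ certified in epoch $r-1$, so in epoch $r$ it advances its copy only as the exploring step requires. It certifies again by stage $u^*$, so every step it takes in epoch $r$ has index at most $n_{r,u^*}\le n^*$.

The steps in question therefore cost at most $L(n^*)+L(T)\mathbf 1_E$. Taking expectations gives
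\begin{equation}\label{eq:final}
R_i(T)\le R^\A(n^*)+\E[L(T)\mathbf 1_E]+\Gamma,
\end{equation}
which implies \eqref{eq:main}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:opt}]
Since $N_i(r)\le N$ and $2^{\sqrt r}/r\to\infty$, condition \eqref{eq:slack} holds for some $r_0$ that depends only on $C$ and $N$. Consistency follows from \eqref{eq:noharm}. The logarithm of the horizon in \eqref{eq:main} is $(\log T)/s_i+O(\sqrt{\log T})$. Lemma~\ref{lem:tail} gives $\varepsilon(T)=o(\log T)$. As $\A$ is optimal and the right side of \eqref{eq:main} does not depend on the attack, the first bound follows. Theorem~\ref{thm:lower} gives the remaining claims.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:finite}]
For the upper bound, note that $s_i\ge N-2f=s$ and that $C$ is an absolute constant for UCB1 on both environments. Apply \eqref{eq:ucb} together with $\log\log T\le(\log T)/s+\log s$.

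For the lower bound, fix an algorithm, and let $\bar R$ be its value of the supremum. The gap is $\frac14$, so every normal agent makes at most $4\bar R$ suboptimal pulls in expectation. For $\theta\in\{0,1\}^N$, let every agent $j$ run the algorithm on observations from $\nu^{\theta_j}$, and write $X=\sum_j\theta_j$. If $X=f$, this is an execution in $\nu^0$ in which the agents with $\theta_j=1$ are Byzantine. If $X=f+s$, it is an execution in $\nu^1$ in which the $f$ agents with $\theta_j=0$ are Byzantine.

\emph{The term $(\log T)/s$.} Take $\theta$ with $X=f$, and obtain $\theta'$ by changing a set $S$ of $s$ zeros to ones. Let $P$ and $P'$ be the laws of the two executions. By the chain rule, $\mathrm{KL}(P,P')$ equals $\frac12\log3$ times the expected number of pulls of arm $2$ by $S$ under $P$. Thus $\mathrm{KL}(P,P')\le3s\bar R$.

Let $B$ be the event that a fixed member of $S$ pulls arm $2$ more than $T/2$ times. Markov's inequality and the Bretagnolle--Huber inequality \cite[Theorem 14.2]{book} give, respectively, the two bounds
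\[
\frac{16\bar R}{T}\ge P(B)+P'(B^c)\ge\tfrac12e^{-\mathrm{KL}(P,P')}.
\]
Hence $T\le32\bar Re^{3s\bar R}\le32e^{4s\bar R}$, and $\bar R\ge\log(T/32)/(4s)$.

\emph{The term $\log N$.} Let $m=\frac14\log_3N$, and suppose that $\bar R\le m/32$. Draw $\theta$ uniformly from $\{0,1\}^N$. Call an agent \emph{light} if it pulls arm $2$ at most $m$ times. Let $G$ be the event that at least $N/4$ agents are light and that more than $N/2$ agents pull arm $2$ at most $T/2$ times. Below, $o(1)$ refers to $N\to\infty$ and is uniform in $s$, $T$ and the algorithm.

Given $X=f$, there are more than $N/2$ normal agents. Each fails to be light with probability at most $4\bar R/m\le\frac18$. So at least half of them are light with probability at least $\frac34$. The probability that one of them pulls arm $2$ more than $T/2$ times is at most $8N\bar R/T=o(1)$. Given $X=f+s$, the event $G$ forces some normal agent to make at least $T/2$ suboptimal pulls, because $f<N/2$. Therefore
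\begin{equation}\label{eq:separate}
\P(G\mid X=f)\ge\tfrac34-o(1),\qquad\P(G\mid X=f+s)=o(1).
\end{equation}

Let $Y$ be the record of all agents' coins, pulls, observations and messages. It determines whether $G$ occurs. Pulls and messages are functions of the coins and of earlier observations, so the likelihood of $Y$ factors over the coordinates of $\theta$. Given $Y$, the bits $\theta_j$ are thus independent. The odds of $\theta_j=1$ are $3^{w_j}$, where $w_j$ is the number of successes minus the number of failures of $j$ on arm $2$. For a light agent, both values of $\theta_j$ have probability at least $\frac12N^{-1/4}$. We may therefore generate its bit by tossing a fair coin with probability $N^{-1/4}$, and a suitably biased coin otherwise.

Let $J$ be the number of fair coins. Given any $Y$ for which $G$ occurs, the Chernoff bound gives $J\ge N^{3/4}/8$, except with probability at most $\exp(-N^{3/4}/32)$. Condition also on which coins are fair and on all the other bits, and suppose that $J\ge N^{3/4}/8$. Then $X=x+W$, where $x$ is fixed and $W\sim\mathrm{Bin}(J,\frac12)$. Put $k=f-x$.

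\textbf{Case A:} $|k-J/2|>J/(16s)$. Hoeffding's inequality gives
\[
\P(W=k)\le\exp\big(-J/(128s^2)\big)\le\exp\big(-N^{1/4}/1024\big).
\]

\textbf{Case B:} $|k-J/2|\le J/(16s)$. For large $N$ we also have $s\le J/(16s)$, and so
\[
\frac{\P(W=k+s)}{\P(W=k)}=\prod_{l=1}^s\frac{J-k-l+1}{k+l}\ge\left(\frac{1-1/(4s)}{1+1/(4s)}\right)^s\ge\Big(1-\frac1{2s}\Big)^s\ge\frac12.
\]

Combining the cases and averaging,
\[
\P(G,\,X=f+s)\ge\tfrac12\P(G,\,X=f)-e^{-N^{1/4}/1024}-e^{-N^{3/4}/32}.
\]
The values $f$ and $f+s$ are symmetric about $N/2$, and $s\le N^{1/4}$. Hence $\P(X=f)=\P(X=f+s)=\Theta(N^{-1/2})$. Dividing by this probability gives $\P(G\mid X=f+s)\ge\frac38-o(1)$, which contradicts \eqref{eq:separate}. Thus $\bar R>m/32$ for large $N$. The larger of the two lower bounds is at least half their sum, which completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:random}]
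For the lower bound, apply the deletions in the proof of Theorem~\ref{thm:lower} to every $\mathbb G(t)$. The resulting graphs are independent and identically distributed, and $\cF'$ is almost surely admissible in each of them. The learner $\B$ samples these graphs itself. The rest of that proof is unchanged.

For the upper bound, regard every agent as being at distance zero from $i$, so that $N_i(r)=|\cH|$. Property $(\star)$ holds round by round. Hence Lemma~\ref{lem:safe} and \eqref{eq:noharm} remain valid, and only Lemma~\ref{lem:live} needs a replacement.

Say that round $t$ \emph{opens} a set $S\subseteq\cH$ if some member of $S$ has at least $f+1$ normal neighbors outside $S$ in $\mathbb G(t)$. There is $p\in(0,1)$ such that each round opens any given nonempty, non-closed set with probability at least $p$. Take $N$ disjoint blocks of $\lfloor r^2/N\rfloor$ consecutive rounds in each trial. Add a fourth bad event for each long epoch: in some trial of stage $u^*$, some nonempty, non-closed set is not opened in some block. This event depends only on the graphs, and its probability is at most
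\[
\gamma_r=K_rN2^N(1-p)^{\lfloor r^2/N\rfloor}.
\]

Suppose that none of the four bad events occurs. In a trial of stage $u^*$, normal agents hold only $k^*$ or nothing. If the set of those holding nothing is nonempty and not closed at the start of a block, it shrinks during that block. It cannot shrink $N$ times and still contain $i$. So if $i$ ends the trial with nothing, this set was closed at some point, and at least $s_i$ agents abstained. This is excluded by (c). Hence $i$ certifies by stage $u^*$.

Thus \eqref{eq:final} holds with $\P(E)\le3\rho^{-3}+\sum_{r\text{ long}}\gamma_r$. The series $\sum_r\gamma_r$ converges, and every long epoch has $2^r>\rho^{12}$. Therefore $\P(E)\to0$ as $T\to\infty$. Lemma~\ref{lem:tail} completes the argument as in the proof of Theorem~\ref{thm:opt}.
\end{proof}

\end{document}
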